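# Two Preconditions or Almost All: The Limits of Learning Small Planning Domains from Non-redundant Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully observed STRIPS trace that is non-redundant in some domain is also non-redundant in the most restrictive domain, which keeps every precondition that the trace does not refute (Bachor and Behnke 2024). We ask whether a learner can return fewer preconditions, with no bound placed on the effects.

For perfect justification, it can save almost nothing in the worst case unless the polynomial hierarchy collapses. Fix $\varepsilon>0$ and consider traces with $m$ actions and $n$ variables. It is $\Sigma_2^{\mathrm P}$-hard to distinguish traces that are optimal in a domain with at most two preconditions per action from traces that need more than $(1-\varepsilon)mn$ preconditions to be perfectly justified. We give a matching approximation algorithm for the maximum number of preconditions per action. For well-justified traces of length $L$, the best polynomial-time ratio for this number is $(1\pm o(1))\ln L$ unless P = NP. We also determine the complexity of both problems under every fixed bound on the preconditions per action.

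## Introduction

A planner needs to know the preconditions and effects of its actions. *Domain learning* tries to recover them from observed executions, called *traces*. Observed states reveal much about effects. They can also refute a precondition, but they can never confirm one.

Bachor and Behnke (2024) obtain evidence for preconditions by assuming that traces are *justified*. In a well-justified trace no single step can be dropped, and in a perfectly justified trace no set of steps can. They prove that the existence of a suitable domain is in P in the first case and coNP-complete in the second. Both upper bounds hold because only the *most restrictive* domain needs to be examined.

That domain, however, keeps every unrefuted precondition, whether or not justification calls for it. To profit from the assumption, a learner should return a domain with few preconditions in which the trace is still justified. Bachor and Behnke name bounds on the number of preconditions as a direction for future work.

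In this work, we determine how far their solution can be improved in this respect. Our main result (Theorem 3) concerns perfect justification. Suppose the learner has an NP oracle and is promised that the trace is an optimal plan of a domain with two preconditions per action. Unless the polynomial hierarchy collapses, a polynomial-time learner must still, on some traces, make almost every variable a precondition of almost every action.

The table lists our results on the maximum number $d$ of preconditions per action, for traces with $n$ variables and length $L$. Effects are unrestricted throughout.

| | Well-justification | Perfect justification |
|---|---|---|
| $d=1$ | in P | in P |
| fixed $d\ge2$ | NP-complete | $\Sigma_2^{\mathrm P}$-complete |
| attainable ratio | $\lceil\ln L\rceil$ | $n/2$; also $L$ with randomness and an NP oracle |
| unattainable ratio | $(1-\varepsilon)\ln L$, unless P = NP | $(\frac12-\varepsilon)n$ and $L^{1-\varepsilon}$, even with randomness and an NP oracle, unless $\Sigma_2^{\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$ |

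## Problem Definition

We use the formalism of Bachor and Behnke (2024), grounded STRIPS with positive preconditions and unconditional effects. We write $[k]=\{1,\dots,k\}$.

**Definition 1.** A *domain* $\delta=(\delta_{\rm pre},\delta_{\rm del},\delta_{\rm add})$ consists of three relations between actions and variables with $(\delta_{\rm pre}\cup\delta_{\rm del})\cap\delta_{\rm add}=\emptyset$. Its *degree* is $\max_a|\delta_{\rm pre}(a)|$. Its *number of preconditions* is $|\delta_{\rm pre}|$.

### Planning and Plan Justification

A *state* is a set of variables. An action $a$ is applicable in $\nu$ if $\delta_{\rm pre}(a)\subseteq\nu$, and it then yields $(\nu\setminus\delta_{\rm del}(a))\cup\delta_{\rm add}(a)$. A *plan* $\pi=(\pi_1,\dots,\pi_L)$ is *valid* if it can be executed from the empty state. Its last action plays the role of the goal.

**Definition 2.** A valid plan $\pi$ is

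1. *well-justified* if no plan obtained by removing one step $i<L$ is valid,
2. *perfectly justified* if no proper subsequence ending in $\pi_L$ is valid,
3. *optimal* if no shorter plan ending in $\pi_L$ is valid.

In each case we call the plans that must be invalid the *competitors* of $\pi$.

The first two notions are due to Fink and Yang (1992). Optimality implies perfect justification, which implies well-justification.

### Domain Learning

**Definition 3.** A *trace* $\tau$ is a plan $\pi$ with states $\nu_1,\dots,\nu_L$. We put $\nu_0=\emptyset$. We write $m$ and $n$ for the numbers of distinct actions and variables in $\tau$. The set $\Delta(\tau)$ consists of the domains over these actions and variables in which $\pi$ is valid and produces these states.

We apply the terms of Definition 2 to a trace through its plan.

**Definition 4 (Bounded Domain Learning).** Given $\tau$, decide whether it is well-justified (perfectly justified, optimal) in some $\delta\in\Delta(\tau)$ of degree at most $d$.

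In the optimization version, $\tau$ is promised to be justified in some member of $\Delta(\tau)$, and we seek such a member of minimum degree.

Bachor and Behnke (2024, Theorem 4) prove $\Sigma_2^{\mathrm P}$-completeness for perfect justification when the domain must satisfy a given propositional formula. Their reduction uses the formula to impose choices among unobservable add effects, so it does not apply to a bound on preconditions. Bachor, Dekker, and Behnke (2025) bound the number of variables when states are unobserved. They obtain NP-completeness for well-justification and membership in $\Sigma_2^{\mathrm P}$ for perfect justification. We know of no earlier approximation results for learning from justified traces.

## Preliminary Results

We first express the choice of preconditions as a hitting set problem. We then show how to hide a nondeterministic program in a trace, and finally construct the program that our main reduction hides.

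### Preconditions as Hitting Sets

Write $\delta\le\delta'$ if $\delta_{\rm pre}\supseteq\delta'_{\rm pre}$, $\delta_{\rm del}\supseteq\delta'_{\rm del}$, and $\delta_{\rm add}\subseteq\delta'_{\rm add}$. The *most restrictive domain* $\delta^\tau$ is given by

$$\delta^\tau_{\rm pre}(a)=\bigcap_{\pi_i=a}\nu_{i-1},\qquad \delta^\tau_{\rm del}(a)=\bigcap_{\pi_i=a}\nu_i^{\complement},\qquad \delta^\tau_{\rm add}(a)=\bigcup_{\pi_i=a}(\nu_i\setminus\nu_{i-1}).$$

It is the STRIPS counterpart of the safe model of Stern and Juba (2017).

**Lemma 1** (Bachor and Behnke 2024, Lemmata 3–5). *If $\delta\le\delta'$, every plan valid in $\delta$ is valid in $\delta'$. If $\Delta(\tau)\neq\emptyset$, then $\delta^\tau$ is its least element.*

Thus $\Delta(\tau)\ne\emptyset$ can be tested in polynomial time, and we assume it from now on.

For $P\subseteq\delta^\tau_{\rm pre}$ let $\delta^\tau[P]=(P,\delta^\tau_{\rm del},\delta^\tau_{\rm add})$, which is in $\Delta(\tau)$. Given a plan $\pi'$, execute it in $\delta^\tau[\emptyset]$. Let $H(\pi')$ be the set of pairs $(a,x)\in\delta^\tau_{\rm pre}$ such that $x$ is false immediately before some occurrence of $a$.

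**Lemma 2.** *For each notion of Definition 2, if $\tau$ has the property in $\delta\in\Delta(\tau)$, it has the property in $\delta^\tau[\delta_{\rm pre}]$. It has the property in $\delta^\tau[P]$ if and only if $P$ meets $H(\pi')$ for every competitor $\pi'$.*

*Proof.* The first statement follows from $\delta^\tau[\delta_{\rm pre}]\le\delta$ and Lemma 1. For the second, $\pi'$ is invalid in $\delta^\tau[P]$ exactly if $P\cap H(\pi')\neq\emptyset$. □

We also need the familiar fact that every necessary step supplies a later precondition.

**Lemma 3.** *Let $\tau$ be well-justified in $\delta\in\Delta(\tau)$. For every $i<L$ there are $j>i$ and $x\in\delta_{\rm pre}(\pi_j)$ such that $x\notin\nu_{i-1}$ and $x\in\nu_i\cap\dots\cap\nu_{j-1}$.*

*Proof.* Remove step $i$. Let $j$ be the first step that fails and $x$ a missing precondition. No step strictly between $i$ and $j$ adds or deletes $x$, since otherwise both executions would agree on $x$ before step $j$. Hence $x$ is false in $\nu_{i-1}$ and true in $\nu_i,\dots,\nu_{j-1}$. □

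### Encoding a Program in a Trace

**Definition 5.** A *program* has a set $W$ of *data variables* with a distinguished subset $X$. It also has a directed multigraph, without loops or isolated vertices, on a set $U$ of *locations* that includes $\mathit{start}$ and $\mathit{acc}$. There are two kinds of edges.

- An *ordinary edge* $e$ carries sets ${\rm test}(e),{\rm del}(e),{\rm add}(e)\subseteq W$ with $|{\rm test}(e)|\le1$ and $({\rm test}(e)\cup{\rm del}(e))\cap{\rm add}(e)=\emptyset$.
- The *query edges* are numbered $1,\dots,M$ and have no effects.

A *table* is a relation $P\subseteq[M]\times X$. Under $P$, query edge $i$ has the test $P(i)$. A *run* begins at $\mathit{start}$ with all data variables false. It may follow an edge if all variables in its test are true, and it then applies the edge's effects. A run *accepts* if it ends at $\mathit{acc}$. The table $P$ *blocks* the program if no run under $P$ accepts.

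We turn a program into a trace in which tables are choices of preconditions and accepting runs are shortcuts. Two devices are borrowed. Showing each action in a small and a large state is from Bachor and Behnke (2024, Lemma 7). A detour that destroys goal conditions and must be completed to restore them appears in the reduction that they adapt from Fink and Yang (1992). Here the detour must be enforced with two preconditions per action and far fewer variables than steps.

**Lemma 4.** *Let a program with $K$ edges and integers $r,T\ge1$ be given, and let $b=\lceil\log_2(2rT)\rceil$. In time polynomial in $r$, $T$, and the size of the program, we can construct a trace $\tau$ containing actions $\mathtt{ask}_{i,j}$ for $i\in[M]$ and $0\le j<r$ such that the following hold.*

*(i) $|W|\le n\le|W|+O(K+b)$, $\;rM\le m\le rM+O(K+b)$, and $L=O(rTK)$.*

*(ii) If $P$ blocks the program, then $\tau$ is optimal in some $\delta^P\in\Delta(\tau)$ of degree at most $\max\{2,\,1+\max_i|P(i)|\}$.*

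*(iii) If $\tau$ is perfectly justified in $\delta\in\Delta(\tau)$, then none of the tables*
$$P_j=\{(i,x)\in[M]\times X\mid x\in\delta_{\rm pre}(\mathtt{ask}_{i,j})\}$$
*admits an accepting run of at most $T$ edges.*

*Proof.* Let $V=U\cup W$ and $B=2K$. Besides $V$, we use

- *flags* $c_0,c_1,c_*$,
- *markers* $\ell_1,\dots,\ell_{B+b+1}$ and $\ell'_1,\dots,\ell'_B$,
- *counter variables* $z_l^0,z_l^1$ for $l\in[b]$.

Each edge $e$, say from $u$ to $v$, receives its own odd *slot* and its own even slot in $[B]$. For its odd slot $p$, let $S_p=\{u\}\cup{\rm test}(e)$ if $e$ is ordinary and $S_p=\{u\}\cup X$ otherwise. For its even slot $p$, let $S_p=V\setminus(\{v\}\cup{\rm add}(e))$. For both slots put $v_p=v$. Note that $v_p\notin S_p$ and that the even set contains the odd set.

For any table $P$, define $\delta^P$ as follows. In the first two rows, the edge in question leads from $u$ to $v$. "Rest" means all variables that the action does not add.

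| Action | pre | del | add |
|---|---|---|---|
| $\mathtt a_e$, $e$ ordinary | $\{u\}\cup{\rm test}(e)$ | $\{u\}\cup{\rm del}(e)$ | $\{v\}\cup{\rm add}(e)$ |
| $\mathtt{ask}_{i,j}$ | $\{u\}\cup P(i)$ | $u$ | $v$ |
| $\mathtt{load}_p$, $p\in[B]$ | $\ell_p$ | $\{\ell_p,c_*,c_{(p+1)\bmod2}\}\cup(V\setminus S_p)$ | $\{\ell'_p,c_{p\bmod2}\}\cup S_p$ |
| $\mathtt{wait}_p$, $p\in[B]$ | $\ell'_p,v_p$ | $\ell'_p$ | $\ell_{p+1}$ |
| $\mathtt{inc}_l$, $l\in[b]$ | $\ell_{B+l},z_l^0$ | $\ell_{B+l},z_l^0$ | $\ell_1,z_l^1$ |
| $\mathtt{carry}_l$, $l\in[b]$ | $\ell_{B+l},z_l^1$ | $\ell_{B+l},z_l^1$ | $\ell_{B+l+1},z_l^0$ |
| $\mathtt{end}$ | $\ell_{B+b+1}$ | rest | $c_0,c_1,\mathit{acc}$ |
| $\mathtt{init}$ | none | rest | $\mathit{start},c_0,c_1,\ell_1,z_1^0,\dots,z_b^0$ |
| $\mathtt{join}$ | $c_0,c_1$ | none | $c_*$ |
| $\mathtt g$ | $c_*,\mathit{acc}$ | none | none |

The first two rows are the *program actions*. The next five are the *controller actions*.

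The plan $\pi$ consists of $\mathtt{init}$, then *rounds* $\rho=0,\dots,2^b-1$, and then $\mathtt{end},\mathtt{join},\mathtt g$. Round $\rho$ has two parts.

1. For $p=1,\dots,B$, it executes $\mathtt{load}_p$, a program action for the edge of slot $p$, and $\mathtt{wait}_p$. For query edge $i$ it uses $\mathtt{ask}_{i,j}$ with $j=\min\{\rho,\,2^b-1-\rho\}\bmod r$.
2. It increments the binary counter by $\mathtt{carry}_1,\dots,\mathtt{carry}_{l-1},\mathtt{inc}_l$, where $l$ is the lowest zero bit. The last round instead executes $\mathtt{carry}_1,\dots,\mathtt{carry}_b$.

During the first part, the counter holds $\rho$. The plan is valid in every $\delta^P$, and its states do not depend on $P$. Let $\tau$ be its trace.

(i) All listed actions and variables occur in $\tau$, which gives the bounds on $m$ and $n$. The counter takes fewer than $2^{b+1}$ steps in total, so $L\le4+2^b(3B+2)=O(rTK)$.

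(ii) The degree bound can be read off the table. Let $\pi'$ be valid in $\delta^P$ and end in $\mathtt g$. It begins with $\mathtt{init}$, since every other action has a precondition. As $\mathtt{init}$ always produces the same state, we may discard everything before its last occurrence.

If $\pi'$ had no controller action, its program actions would form a run under $P$. This run would accept because $\mathtt g$ requires $\mathit{acc}$. Since $P$ blocks, $\pi'$ has a controller action.

After $\mathtt{init}$, only controller actions change markers and counter variables, and the values of these variables always allow at most one controller action. The controller actions of $\pi'$ therefore form a nonempty prefix of those of $\pi$, beginning with $\mathtt{load}_1$. Every $\mathtt{load}$ deletes $c_*$ and one of $c_0,c_1$, and only $\mathtt{end}$ can make $c_0$ and $c_1$ true together again. Since $\mathtt g$ requires $c_*$, the prefix contains $\mathtt{end}$ and is the entire sequence.

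After each $\mathtt{load}_p$ the variable $v_p$ is false, so a program action precedes the next $\mathtt{wait}_p$. After $\mathtt{end}$, both $\mathtt{join}$ and $\mathtt g$ must occur. Hence $|\pi'|\ge L$.

(iii) Let $a$ be a program action of an edge $e$ from $u$ to $v$, with odd slot $p$. Every $\delta\in\Delta(\tau)$ satisfies the following.

- $\delta_{\rm add}(a)\supseteq\{v\}\cup{\rm add}(e)$, since $a$ is seen to make these variables true in the even slot.
- Within $V\cup\{c_0,c_1\}$, the action $a$ deletes at most $\{u\}\cup{\rm del}(e)$. All other variables of $V$ are true after $a$ in the even slot, and each of $c_0,c_1$ is true after $a$ in one of the two slots.
- $\delta_{\rm pre}(a)\subseteq S_p$. Within $V$, this follows from the odd slot. No flag or marker is true before $a$ in both slots. Finally, $a$ occurs in two rounds $\rho$ and $2^b-1-\rho$, which share no true counter variable.

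Moreover, in $\delta$ the action $\mathtt{init}$ has no precondition and adds $\nu_1$. The action $\mathtt{join}$ requires at most $c_0,c_1,\mathit{acc}$, deletes none of them, and adds $c_*$. The action $\mathtt g$ requires at most these four variables.

Suppose that $P_j$ admits an accepting run of $T'\le T$ edges. Let $a_1,\dots,a_{T'}$ be the corresponding actions, with $\mathtt{ask}_{i,j}$ for query edge $i$. By the three observations and induction on $l$, the plan $(\mathtt{init},a_1,\dots,a_l)$ is valid in $\delta$, and its last state contains $c_0$, $c_1$, and the run's current location and true data variables. Therefore
$$(\mathtt{init},a_1,\dots,a_{T'},\mathtt{join},\mathtt g)$$
is valid in $\delta$. It is a proper subsequence of $\pi$, because $a_l$ occurs in round $j+(l-1)r<2^{b-1}$. This contradicts perfect justification. □

### Encoding a Witness in a Table

We reduce from the truth of sentences $\Phi=\exists w\,\forall\xi\,\neg\varphi(w,\xi)$ with $\varphi$ propositional, which is $\Sigma_2^{\mathrm P}$-complete (Stockmeyer 1976). By padding, $w,\xi\in\{0,1\}^k$ and $|\varphi|\le k$, where $k$ is a power of two exceeding any desired constant. We call $w$ a *witness* if $\varphi(w,\cdot)$ is unsatisfiable.

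The idea of encoding a witness redundantly, so that a verifier can recover a short list of candidates from any small solution, is due to Umans (1999). With suitable dispersers it gives $\Sigma_2^{\mathrm P}$-hardness of approximation within $N^{1-\varepsilon}$ for problems such as succinct set cover (Ta-Shma, Umans, and Zuckerman 2007; see also Dick and Umans 2009). Nguyen (2026) proves a bound of this form for the planning width of a known task with a given optimal plan.

We need more than such a ratio. A true sentence must give a blocking table with one entry per row, and a false one must force almost all entries. The verifier must also be much smaller than a single row, since its locations and registers become state variables.

Our starting point is the code of Parvaresh and Vardy (2005), decoded as in Guruswami, Umans, and Vadhan (2009) and combined with two-point sampling (Chor and Goldreich 1989). We include the argument to establish the parameters. It uses two facts about finite fields of characteristic two. An irreducible polynomial of a given degree (Shoup 1990) and all roots of a given nonzero polynomial (Berlekamp 1970) can be found deterministically, in time polynomial in the degree and the logarithm of the field size.

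**Lemma 5.** *Fix an even $s\ge6$. For a large enough power of two $k$, let $Q=k^{s(s+4)/2}$, $D=k^{5s+6}$, and $\Omega=[D]\times\mathbb F_Q$. There is a map $C:\{0,1\}^k\to\mathbb F_Q^D$ with the following property, where $\Gamma_w=\{(i,C(w)_i)\mid i\in[D]\}$. Given $G\subseteq\Omega$ with $|G|\ge|\Omega|/k$, all $w$ with $\Gamma_w\cap G=\emptyset$ can be listed in time polynomial in $k$.*

*Proof.* Let $h=k^s$ and $q=k^4h$, so that $q^s=Q^2$. Identify $\mathbb F_q^s$ with $\mathbb F_Q^2$ through their bit representations. Choose $Z\subseteq\mathbb F_Q$ of size $k^{4s+2}$, which is possible for $s\ge6$, and identify $[D]$ with $\mathbb F_q\times Z$. Let $E\in\mathbb F_q[Y]$ be irreducible of degree $k$.

Regard $w$ as the coefficient vector of a polynomial $f$ of degree less than $k$. Put $f_j=f^{h^j}\bmod E$ for $0\le j<s$, and define
$$C(w)_{(y,z)}=\alpha+z\beta,\qquad\text{where }(\alpha,\beta)=(f_0(y),\dots,f_{s-1}(y)).$$

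Given $G$, let $G_y=\{(z,\sigma)\mid((y,z),\sigma)\in G\}$. By averaging, at least $A=q/(2k)$ points $y$ satisfy $|G_y|\ge|Z|Q/(2k)$. Select exactly $A$ of them.

For a selected $y$, let $J_y$ be the set of pairs $(\alpha,\beta)$ such that $(z,\alpha+z\beta)\notin G_y$ for all $z\in Z$. For a uniformly random pair, the values $\alpha+z\beta$ are uniform and pairwise independent. The number of $z$ with $(z,\alpha+z\beta)\in G_y$ thus has mean $\mu\ge|Z|/(2k)$ and variance at most $\mu$. By Chebyshev's inequality it is zero with probability at most $1/\mu$. Hence
$$|J_y|\le 2kq^s/|Z|=2h^s/k<h^s/2.$$

Compute the sets $J_y$ by enumeration. Then find a nonzero polynomial $\Psi(Y,Y_0,\dots,Y_{s-1})$ over $\mathbb F_q$ that vanishes on $\{y\}\times J_y$ for all selected $y$, has degree less than $A/2$ in $Y$, and has degree less than $h$ in each $Y_j$. Linear algebra provides one, as there are $Ah^s/2$ coefficients and fewer constraints.

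Suppose $\Gamma_w\cap G=\emptyset$. Then $\Psi(Y,f_0(Y),\dots,f_{s-1}(Y))$ vanishes at all $A$ selected points. Its degree is less than $A/2+shk$, which is at most $A$ when $k^2\ge4s$. So it is the zero polynomial. This remains true after we divide $\Psi$ by the highest power of $E$ that divides it.

Now reduce the coefficients modulo $E$ and substitute $\Theta^{h^j}$ for $Y_j$. Distinct monomials in the $Y_j$ become distinct powers of $\Theta$. We obtain a nonzero polynomial in $\Theta$ of degree less than $h^s$ over the field $\mathbb F_q[Y]/(E)$. It does not depend on $w$, and $f$ is one of its roots. It remains to compute all roots and keep those that encode a string $w$ with $\Gamma_w\cap G=\emptyset$. □

This decoder is still larger than its alphabet. We therefore nest it $t$ times, which raises the alphabet size to the power $t$ but multiplies the memory only by $t$.

**Lemma 6.** *For every even $s\ge6$ there is an integer $\gamma\ge1$ such that the following holds for every fixed $t\ge1$ and all large enough $k$. From $\Phi$ we can construct in polynomial time a program with $|X|=Q^t$, $M=D^t$, $|W\setminus X|\le k^\gamma$, and at most $k^\gamma M$ edges, such that:*

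*(i) The full table $[M]\times X$ blocks.*

*(ii) If $\Phi$ is true, some table with $|P(i)|=1$ for all $i$ blocks.*

*(iii) If $\Phi$ is false, every table with $|P|<(1-t/k)M|X|$ admits an accepting run of at most $k^\gamma M|X|$ edges.*

*Proof.* Call $G\subseteq\Omega$ *admissible* if $|G|\ge|\Omega|/k$ and $G$ meets $\Gamma_w$ for every witness $w$. Admissibility is an NP property. One checks the size, lists the strings $w$ with $\Gamma_w\cap G=\emptyset$ by Lemma 5, and guesses a satisfying assignment of $\varphi(w,\cdot)$ for each. So we can construct a circuit that accepts $G$ with some certificate exactly if $G$ is admissible. Its size is polynomial in $k$, with an exponent depending only on $s$.

Let $X=\{x_\sigma\mid\sigma\in\mathbb F_Q^t\}$ and index the query edges by $[D]^t$. We identify $((i_1,\sigma_1),\dots,(i_t,\sigma_t))\in\Omega^t$ with the table entry $((i_1,\dots,i_t),x_{(\sigma_1,\dots,\sigma_t)})$. The program calls the following procedure on the empty tuple and accepts when the call returns.

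> **Visit**$(\omega_1,\dots,\omega_j)$
>
> If $j=t$, return if $(\omega_1,\dots,\omega_t)\notin P$, and get stuck otherwise.
>
> If $j<t$, guess $G\subseteq\Omega$ and a certificate, and get stuck unless the circuit accepts. Then call Visit$(\omega_1,\dots,\omega_j,\omega)$ for every $\omega\in G$, and return.

*Claim: The procedure can be implemented within the stated size, and each run has at most $k^\gamma M|X|$ edges.*

A Boolean register is a pair of data variables. An assignment is an edge that adds one of them and deletes the other. A branch is a pair of edges that each test one of them. A guess is a pair of parallel assignments. Circuits are evaluated gate by gate.

Write the recursion as $t$ nested loops. Each level has its own registers for $G$, the certificate, the gate values, and a counter over $\Omega$. The size of one level, and the length of one call apart from its subcalls, are polynomial in $k$ with an exponent depending only on $s$.

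At depth $t$, the counters specify an entry $(i,x_\sigma)$. One edge deletes all of $X$. Then, for each of the $t\log_2Q$ bits of $\sigma$, the program branches on that bit and uses one edge to add all $x_{\sigma'}$ for which $\sigma'$ differs from $\sigma$ in that bit. The true part of $X$ is now $X\setminus\{x_\sigma\}$. A decision tree of size $O(M)$ on the bits of $i$ leads to query edge $i$, which can be followed exactly if $(i,x_\sigma)\notin P$. All query edges end in a common location, from which the innermost loop continues.

A run makes at most $(t+1)|\Omega|^t=(t+1)M|X|$ calls. Factors depending only on $s$ and $t$ are at most $k$ for large $k$. Thus $\gamma$ can be chosen independently of $t$, and the claim follows.

(i) Admissible sets are nonempty, so an accepting run must complete a call at depth $t$. Under the full table it cannot.

(ii) Let $w$ be a witness and $P=\Gamma_w^t$. This table has exactly one entry in each row. Every admissible set meets $\Gamma_w$. By induction on $j$, an accepting run completes a call on some tuple in $\Gamma_w^j$ for each $j\le t$. For $j=t$ this is impossible.

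(iii) There is no witness, so every set of size at least $|\Omega|/k$ is admissible. Call a tuple *passable* if the call on it can return. We show by downward induction on $j$ that if a tuple of length $j$ is not passable, then at most a fraction $(t-j)/k$ of its extensions in $\Omega^t$ lie outside $P$.

For $j=t$ the tuple itself lies in $P$. For $j<t$, fewer than $|\Omega|/k$ of its one-step extensions are passable, since otherwise they would supply an admissible set. The fraction is therefore at most $1/k+(t-j-1)/k$.

By assumption, more than a fraction $t/k$ of $\Omega^t$ lies outside $P$. So the empty tuple is passable. □

## Computational Complexity

We now classify bounded domain learning, beginning with the one tractable positive bound. Degree zero is possible only for traces of length one.

**Theorem 1.** *For $d=1$, bounded domain learning is in P for well-justification, perfect justification, and optimality. A suitable domain can be constructed in polynomial time if one exists.*

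*Proof.* Let $\tau$ be well-justified in a domain of degree at most one. Lemma 3 assigns a step $j(i)>i$ to each $i<L$. This assignment is injective, because $i$ is the last step before $j(i)$ at which the only precondition of $\pi_{j(i)}$ becomes true. Downward induction gives $j(i)=i+1$. Thus
$$\delta_{\rm pre}(\pi_{i+1})=\{x_i\}\quad\text{with}\quad x_i\in\nu_i\setminus\nu_{i-1}\qquad(1\le i<L).\tag{1}$$
Conversely, (1) implies well-justification. Whether some $\delta^\tau[P]$ satisfies (1) can be checked separately for each action.

Suppose $\tau$ is even perfectly justified. If $x_i\in\nu_l$ for some $l<i$, then $(\pi_1,\dots,\pi_l,\pi_{i+1},\dots,\pi_L)$ would be valid by (1). So $x_i$ first appears in $\nu_i$. In particular the $x_i$ are distinct. Since $\pi_1$ has no precondition, all actions of $\pi$ are distinct.

Conversely, suppose the actions are distinct and each $\nu_i$ with $1\le i<L$ contains a variable $x_i$ absent from all earlier states. Take the preconditions (1) and the effects of $\delta^\tau$. Only actions $\pi_j$ with $j\ge i$ add $x_i$. Along any valid plan, the largest index used so far thus grows by at most one per step, so $\pi$ is optimal. This condition therefore decides both remaining cases. □

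**Theorem 2.** *For well-justification and every fixed $d\ge2$, bounded domain learning is NP-complete. For every fixed $\varepsilon\in(0,1)$, approximating the minimum degree within $(1-\varepsilon)\ln L$ is NP-hard.*

*Proof.* Membership: Guess the domain and execute the $L-1$ competitors.

Hardness: Take a set cover instance with universe $[N]$ and family $\mathcal S$, and an integer $\kappa\ge1$. Let $X=\{x_S\mid S\in\mathcal S\}$. The plan consists of the blocks $(\mathtt p_e,\mathtt a_e,\mathtt u_1,\dots,\mathtt u_\kappa)$ for $e=1,\dots,N$, followed by an action $\mathtt g$ without effects. Its states result from these effects:

- $\mathtt p_e$ deletes $t_\kappa$ and adds $y_e$ and all $x_S$ with $e\notin S$.
- $\mathtt a_e$ deletes $y_e$ and adds all $x_S$ with $e\in S$.
- $\mathtt u_j$ adds $t_j$ and, if $j>1$, deletes $t_{j-1}$. In addition, $\mathtt u_\kappa$ deletes $X$.

*Claim: For $d\ge1$, the trace is well-justified in a domain of degree at most $d$ if and only if there is a cover of size at most $\kappa(d-1)+1$.*

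Given such a domain, apply Lemma 3 to $\mathtt u_j$ with $j<\kappa$. It shows that $\mathtt u_{j+1}$ requires $t_j$. Applied to $\mathtt a_e$, it shows that some $\mathtt u_j$ requires some $x_S$ with $e\in S$. The actions $\mathtt u_j$ have room for at most $\kappa d-(\kappa-1)$ preconditions from $X$, and these form a cover.

Given a cover, let $\mathtt a_e$ require $y_e$, let $\mathtt u_{j+1}$ require $t_j$, and let $\mathtt g$ and every $\mathtt p_e$ with $e>1$ require $t_\kappa$. Distribute the variables of the cover over the remaining places of the actions $\mathtt u_j$. Removing $\mathtt a_e$ makes some $\mathtt u_j$ fail. Removing any other step before $\mathtt g$ makes its successor fail. This proves the claim.

For fixed $d\ge2$, add new elements with their singleton sets, raising the budget by one each time, until the budget has the form $\kappa(d-1)+1$. This gives NP-hardness.

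For $\kappa=1$, the minimum degree equals the minimum cover size, a domain yields a cover no larger than its degree, and $L=3N+1$. Approximating set cover within $(1-\varepsilon')\ln N$ is NP-hard for every fixed $\varepsilon'>0$ (Dinur and Steurer 2014), which gives the second statement. □

We come to the main result. Recall that no domain in $\Delta(\tau)$ has more than $mn$ preconditions.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, a sentence $\Phi$ can be mapped in polynomial time to a trace $\tau$ that is optimal in $\delta^\tau$, satisfies $n\ge k$, $m\le n^\varepsilon$, and $L\le n^{1+\varepsilon}$, and has the following properties.*

*(i) If $\Phi$ is true, then $\tau$ is optimal in some $\delta\in\Delta(\tau)$ of degree at most two.*

*(ii) If $\Phi$ is false, then every $\delta\in\Delta(\tau)$ in which $\tau$ is perfectly justified has more than $(1-\varepsilon)mn$ preconditions.*

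*Proof.* Choose an even $s\ge40/\varepsilon$. Then
$$\frac{\log D}{\log Q}=\frac{10s+12}{s(s+4)}\le\frac{10}s\le\frac\varepsilon4.$$
Let $\gamma$ be as in Lemma 6, and choose an integer $t\ge(6\gamma+4)/\varepsilon$. Construct the program of Lemma 6 and put $N=|X|=Q^t$. Since $Q\ge k$, we have
$$M\le N^{\varepsilon/4}\qquad\text{and}\qquad k^{3\gamma+2}\le N^{\varepsilon/2}.$$

Apply Lemma 4 with $r=k^{\gamma+1}$ and $T=k^\gamma MN$. All these quantities are polynomial in $k$, and $b=O(\log k)$. For large $k$, Lemma 4(i) gives
$$\begin{aligned}
N\le n&\le N+O(k^\gamma M)=(1+o(1))N,\\
rM\le m&\le rM+O(k^\gamma M)=(1+o(1))rM\le n^\varepsilon,\\
L&=O(k^{3\gamma+1}M^2N),\quad\text{so}\quad L\le n^{1+\varepsilon}.
\end{aligned}$$

The full table blocks. By Lemma 4(ii), $\tau$ is optimal in some member of $\Delta(\tau)$, and by Lemma 1 it is optimal in $\delta^\tau$.

(i) A table with one entry per row blocks by Lemma 6(ii). Lemma 4(ii) gives the domain.

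(ii) Let $\tau$ be perfectly justified in $\delta$. By Lemma 4(iii) and Lemma 6(iii), each of $P_0,\dots,P_{r-1}$ has at least $(1-t/k)MN$ entries. These tables count preconditions of disjoint sets of actions. Hence, for large $k$,
$$|\delta_{\rm pre}|\ge(1-t/k)\,rMN=(1-o(1))\,mn>(1-\varepsilon)mn.\qquad\square$$

In both cases the most restrictive domain is known in advance to be a solution. The hardness therefore comes from removing preconditions, and not from the coNP-hard question of whether any solution exists.

**Remark.** The gap persists when effects are counted too, if we give up the bounds $m\le n^\varepsilon$ and $L\le n^{1+\varepsilon}$. Take $r=k^{\gamma+1}N$. In case (i), each $\mathtt{ask}$ action has two preconditions and two effects, and all other actions together have $O(k^\gamma MN)=o(m)$. The whole domain then has at most $5m$ preconditions and effects, while (ii) is unchanged.

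**Corollary 1.** *For every fixed $d\ge2$, bounded domain learning is $\Sigma_2^{\mathrm P}$-complete for perfect justification and for optimality.*

*Proof.* Membership: Guess the domain and check universally that every competitor is invalid.

Hardness: Apply Theorem 3 with $\varepsilon=1/2$ and $k\ge2d$. In case (ii), every suitable domain has degree greater than $n/2\ge d$. □

### Domain Learning with Approximation

The gaps in Theorems 2 and 3 are essentially as large as possible. Two of the algorithms below are standard applications of randomized rounding (Raghavan and Thompson 1987). Dick and Umans (2009) likewise match a $\Sigma_2^{\mathrm P}$ lower bound by a randomized algorithm with an NP oracle. Nguyen (2026) derives a logarithmic threshold for planning width from hitting sets of explicitly given competing states.

**Theorem 4.** *Let $L\ge2$, and suppose that a domain with the required justification exists. The minimum degree can be approximated*

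*(i) within $\lceil\ln L\rceil$ in polynomial time for well-justification,*

*(ii) within $\max\{1,n/2\}$ in polynomial time for perfect justification,*

*(iii) within $L$ in randomized polynomial time with an NP oracle for perfect justification.*

*Proof.* For (ii), return a domain of degree one if Theorem 1 finds it. Otherwise the optimum is at least two, and we return $\delta^\tau$, whose degree is at most $n$.

For (i) and (iii), find the least integer $d\ge1$ for which the following system, with variables $p_{a,x}\ge0$ for $(a,x)\in\delta^\tau_{\rm pre}$, is feasible:
$$\sum_xp_{a,x}\le d\ \text{ for every action }a,\qquad\sum_{(a,x)\in H(\pi')}p_{a,x}\ge1\ \text{ for every competitor }\pi'.$$
By Lemma 2, $d$ is at most the optimum. In case (i) the system has polynomial size. In case (iii) an NP oracle finds a violated constraint by prefix search. The ellipsoid method solves a system with constraints of polynomial encoding length in polynomial time, given such a separation procedure (Grötschel, Lovász, and Schrijver 1988).

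For each action $a$, make $\lambda d$ independent draws. Each draw selects $x$ with probability $p_{a,x}/d$ and nothing with the remaining probability. The selected pairs form a set $P$ such that $\delta^\tau[P]$ has degree at most $\lambda d$. A fixed set $H=H(\pi')$ is missed with probability
$$\prod_a\Big(1-\frac1d\sum_{x:(a,x)\in H}p_{a,x}\Big)^{\lambda d}\le e^{-\lambda}.$$

For (i), take $\lambda=\lceil\ln L\rceil$. The expected number of missed sets is less than one. Fix the draws one at a time without increasing this conditional expectation, which is computable in polynomial time. No set is missed at the end.

For (iii), take $\lambda=L$. There are fewer than $2^{L-1}$ competitors, so the failure probability is below $1/2$. The oracle detects failure, and we can repeat. □

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$ and assume $\Sigma_2^{\mathrm P}\not\subseteq\mathrm{BPP}^{\mathrm{NP}}$. No bounded-error randomized polynomial-time algorithm with an NP oracle does either of the following.*

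*(i) Given a trace that is optimal in some domain of degree at most two in $\Delta(\tau)$, find a domain in $\Delta(\tau)$ with at most $(1-\varepsilon)mn$ preconditions in which it is perfectly justified.*

*(ii) For perfect justification, approximate the minimum degree or the minimum number of preconditions within $(\frac12-\varepsilon)n$ or within $L^{1-\varepsilon}$, on all traces with sufficiently many variables.*

*For deterministic algorithms, the assumption $\Sigma_2^{\mathrm P}\ne\mathrm P^{\mathrm{NP}}$ suffices.*

*Proof.* Run the algorithm, with its time bound enforced, on the trace of Theorem 3. Accept if it returns a member of $\Delta(\tau)$ with at most $(1-\varepsilon)mn$ preconditions in which $\tau$ is perfectly justified. The oracle can check this. A false sentence is never accepted.

Let the sentence be true. An algorithm for (i) then leads to acceptance whenever it succeeds. For (ii), the minimum degree is at most $2$ and the minimum number of preconditions is at most $2m$. Under either objective, a ratio of $(\frac12-\varepsilon)n$ yields at most $(1-2\varepsilon)mn$ preconditions. Finally, $L^{1-\varepsilon}\le n^{1-\varepsilon^2}\le(\frac12-\varepsilon)n$ for large $k$. In every case we decide $\Phi$. □

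### Model Reconciliation

In *model reconciliation* (Chakraborti et al. 2017), we are given a robot's model, a plan that is optimal in it, and a human's model. A *complete explanation* is a set of differences between the models whose correction makes the plan optimal for the human. Listing all differences always works. Sreedharan, Bercher, and Kambhampati (2022) prove that the size-bounded problem is $\Sigma_2^{\mathrm P}$-complete. Theorem 3 strengthens this to a gap between very few differences and almost all of them.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$, and let $N$ be the number of differences between the two models. It is $\Sigma_2^{\mathrm P}$-hard to distinguish instances with a complete explanation of size at most $N^\varepsilon$ from instances in which every complete explanation has size greater than $(1-\varepsilon)N$. This holds with unit costs and models that differ only in preconditions.*

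*Proof.* Apply Theorem 3 with $\varepsilon/2$. Give the robot $\delta^\tau$ and the human $\delta^\tau[\emptyset]$. In both models the initial state is empty, and $\mathtt g$ adds a fresh variable that is the only goal. The complete explanations are the sets $P\subseteq\delta^\tau_{\rm pre}$ for which $\pi$ is optimal in $\delta^\tau[P]$.

In $\delta^\tau$ every $\mathtt{ask}$ action requires all of $X$, so $n\le N\le mn$ for large $k$. If $\Phi$ is true, Lemma 2 gives an explanation of size at most $2m\le2n^{\varepsilon/2}\le N^\varepsilon$. If $\Phi$ is false, every explanation has size greater than $(1-\varepsilon)mn\ge(1-\varepsilon)N$. □

## Conclusion

We studied how many preconditions a learner must keep in order to justify a fully observed trace. Allowing one precondition per action is tractable. Any larger fixed bound gives an NP-complete problem for well-justification and a $\Sigma_2^{\mathrm P}$-complete problem for perfect justification and optimality.

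The two notions of justification differ much more under approximation. Well-justification allows a logarithmic ratio. For perfect justification, unless the polynomial hierarchy collapses, no efficient learner can always stay a constant fraction below $mn$ preconditions. This holds even with an NP oracle and even when two preconditions per action suffice. In this worst-case sense, the most restrictive domain cannot be improved.

Some actions in our hard traces change many variables at once. We leave open whether the same gap occurs when every action has a bounded number of effects.
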